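\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pair}{\mathrm{pair}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of constructive worst-risk minimization in structural equation models with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kennerberg and Wit study the predictor that minimizes a worst risk built from $k$ shifted environments of a structural equation model with $p$ covariates. Their main theorem states that, outside a null set of parameters, this minimizer is unique, its plug-in estimator is strongly consistent, and the estimator belongs to an explicit finite set of candidates. Their argument uses resultants, discriminants and perturbation of polynomial roots. We obtain uniqueness, consistency and a finite set of candidates from one equation for a weight vector in a simplex. The only parameters excluded are those with a singular covariate Gram matrix in a shifted environment. The original candidate formula, which uses pairs of environments, is false in general. We prove it for exactly those $k$, $p$ and regularization strengths for which it is true, and give open sets of counterexamples for all others. A corrected formula, which uses up to $p+1$ environments at a time, is proved in every case.
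\end{abstract}

\section{Introduction}

A predictor is often applied under conditions that differ from those in which it was trained. When data from several environments are available, one can guard against such changes by minimizing the largest of several risks. For squared loss and linear predictors this means minimizing a maximum of finitely many quadratic functions.

\citet{mb} study a criterion of this kind under the name of maximin effects. \citet{mo} compare it with worst-group risk and worst-group regret, and \citet{ms} develop asymptotics for general sample minimax problems. \citet{kw23} arrive at such a criterion from a structural equation model (SEM) with random coefficients. Their Theorem~1 asserts generic uniqueness of the minimizer, strong consistency of the plug-in estimator, and a formula that reduces the search over $\R^p$ to finitely many explicit candidates. The first two assertions are of a type familiar from convex M-estimation \citep[Theorem~2.7]{nm}, but that theory supplies no candidates. \citet{kw24} apply the same candidate method to more general combinations of quadratic risks.

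The argument of \citet{kw23} lets a Lagrange multiplier range over the whole real line. It must therefore handle singular matrix pencils and follow every real root of a polynomial under sampling error. This takes seven preliminary lemmas, and the later paper uses the same machinery. We keep the multipliers in the probability simplex. All matrices that we invert are then positive definite, and compactness replaces the analysis of roots.

The ideas behind this are classical. Parts 1) and 2) of Proposition~\ref{prop:main} are an instance of minimax duality. Part 1) is the least favourable prior criterion of decision theory \citep[Section~5.1]{lc}. The perturbation in part 2) is the usual way of producing a saddle point under strict convexity \citep[Chapter~VI]{et}. Simplex weights carried by at most $p+1$ points are familiar from the smallest enclosing ball problem \citep{eh}. We prove all of these steps directly. Our contribution is to show that they suffice for the whole theorem, and to determine when its candidate formula is valid. That formula cannot be proved as printed, because it fails on open sets of parameters. We know of no earlier record of this failure.

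In section~\ref{sec:model} we recall the model and extract the one property of it that is needed. In section~\ref{sec:min} we characterize the minimizer by a weight vector. In section~\ref{sec:est} we deduce the theorem and give an approximation that needs no root finding. The appendix contains the counterexamples, which the proof of the theorem does not use.

\section{Structural equation model and its second moments}\label{sec:model}

Let $k,p\ge1$. For $0\le i\le k$, the vector $V_i=(Y_i,X_i^T)^T\in\R^{p+1}$ of target and covariates solves
\begin{equation}\label{sem}
V_i=BV_i+\epsilon_i+A_i .
\end{equation}
Here $B$ is a random matrix with $I-B$ invertible a.s., and $A_0=0$, so that environment $0$ is observational. The assumptions are those of \citet{kw23}: the vectors $V_i,\epsilon_i,A_i$ are square integrable, the law of $(B,\epsilon_i)$ does not depend on $i$, and $\E[\epsilon_iA_i^T\mid B]=0$ a.s. Write
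\[
\Sigma_i=\E[V_iV_i^T]=\begin{pmatrix}c_i&Z_i^T\\ Z_i&G_i\end{pmatrix},
\qquad
R_i(\beta)=c_i-2Z_i^T\beta+\beta^TG_i\beta ,
\]
so that $R_i(\beta)=\E[(Y_i-\beta^TX_i)^2]$. The parameter $\theta=(\Sigma_0,\dots,\Sigma_k)$ lies in the vector space $\Theta$ of $(k+1)$-tuples of symmetric matrices, which carries Lebesgue measure in the distinct entries. We use the formula for $R_i$, and the formulas below, for every $\theta\in\Theta$, whether or not it comes from \eqref{sem}.

Fix $\tau\ge-\frac12$ and put $\gamma=1+2\tau\ge0$. For $1\le i\le k$ let
\[
f_i=(1+\tau)R_i-\tau R_0,\qquad H_i=(1+\tau)G_i-\tau G_0,\qquad z_i=(1+\tau)Z_i-\tau Z_0 .
\]
Thus $f_i(\beta)=f_i(0)-2z_i^T\beta+\beta^TH_i\beta$. The objective of \citet{kw23} is the maximum, over unit vectors $w\in\R^k$, of
\[
\Big(\sum_{i=1}^kw_i^2R_i+R_0\Big)+\gamma\Big(\sum_{i=1}^kw_i^2R_i-R_0\Big)=2\sum_{i=1}^kw_i^2f_i .
\]
Their set of worst-risk minimizers is therefore
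\[
\mathcal B_\gamma=\argmin_{\beta\in\R^p}f(\beta),\qquad f=\max_{1\le i\le k}f_i .
\]
Let $\Theta_+\subset\Theta$ be the open set on which $H_1,\dots,H_k$ are positive definite, and let
\[
N=\{\theta\in\Theta:\det G_i=0\text{ for some }1\le i\le k\}.
\]

\begin{lemma}\label{lem:pd}
The set $N$ has measure zero. If $\theta\notin N$ comes from \eqref{sem}, then $\theta\in\Theta_+$.
\end{lemma}

\begin{proof}
For any $G_i$, the equation $\det(G_i+tI)=0$ has at most $p$ solutions $t$. Fubini's theorem gives the first claim.

With $T=(I-B)^{-1}$ we have $V_i=T\epsilon_i+TA_i$. The first summand has the law of $V_0$, so both summands are square integrable. Conditioning on $B$ gives $\E[1_{\{\|T\|\le r\}}T\epsilon_iA_i^TT^T]=0$, and dominated convergence removes the indicator as $r\to\infty$. Hence $\Sigma_i=\Sigma_0+\E[TA_i(TA_i)^T]\succeq\Sigma_0\succeq0$. Outside $N$ it follows that
\[
2H_i=G_i+G_0+\gamma(G_i-G_0)\succeq G_i\succ0 .\qedhere
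\]
\end{proof}

\section{The worst-risk minimizer}\label{sec:min}

Let $\theta\in\Theta_+$ and $\Delta=\{\lambda\in[0,1]^k:\sum_i\lambda_i=1\}$. For $\lambda\in\Delta$ the quadratic $f_\lambda=\sum_i\lambda_if_i$ satisfies $f_\lambda\le f$. Its unique minimizer and its minimum value are
\[
\beta(\lambda)=\Big(\sum_i\lambda_iH_i\Big)^{-1}\sum_i\lambda_iz_i,
\qquad d(\lambda)=f_\lambda(\beta(\lambda)).
\]
Both are jointly continuous in $(\theta,\lambda)\in\Theta_+\times\Delta$. We call $\lambda$ \emph{balanced} if
\begin{equation}\label{bal}
f(\beta(\lambda))=d(\lambda).
\end{equation}
Equivalently, $f_i(\beta(\lambda))=f(\beta(\lambda))$ for every $i$ in the support $\{i:\lambda_i>0\}$.

\begin{prop}\label{prop:main}
Let $\theta\in\Theta_+$.
\begin{itemize}
\item[1)] If $\lambda$ is balanced, then $\beta(\lambda)$ is the unique minimizer of $f$.
\item[2)] Every maximizer of $d$ on $\Delta$ is balanced, so $f$ has a unique minimizer $\beta^*(\theta)$. Moreover, some balanced vector has at most $p+1$ non-zero entries.
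\item[3)] The map $\beta^*:\Theta_+\to\R^p$ is continuous.
\end{itemize}
\end{prop}

\begin{proof}
1) If $\beta\ne\beta(\lambda)$, then $f(\beta)\ge f_\lambda(\beta)>d(\lambda)=f(\beta(\lambda))$.

2) A maximizer $\lambda$ exists because $\Delta$ is compact. Let $\delta_i$ be the $i$th vertex of $\Delta$. For $0<t<1$ put $\lambda^t=(1-t)\lambda+t\delta_i$ and $\beta^t=\beta(\lambda^t)$. Then
\[
d(\lambda)\ge d(\lambda^t)=(1-t)f_\lambda(\beta^t)+tf_i(\beta^t)\ge(1-t)d(\lambda)+tf_i(\beta^t),
\]
so $f_i(\beta^t)\le d(\lambda)$. Letting $t\to0$ gives $f_i(\beta(\lambda))\le d(\lambda)$ for every $i$. Since $f_\lambda\le f$, this proves \eqref{bal}.

Carath\'eodory's theorem says that a convex combination of vectors in $\R^p$ is a convex combination of at most $p+1$ of them. Applied to $0=\sum_i\lambda_i\nabla f_i(\beta^*)$, it gives $\mu\in\Delta$ with $\nabla f_\mu(\beta^*)=0$, supported on at most $p+1$ indices from the support of $\lambda$. Then $\beta(\mu)=\beta^*$, and $\mu$ is balanced.

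3) Let $\theta_m\to\theta$ in $\Theta_+$, and let $\lambda^{(m)}$ be balanced for $\theta_m$. Every subsequence has a further subsequence along which $\lambda^{(m)}$ converges to some $\lambda\in\Delta$. Both sides of \eqref{bal} are jointly continuous, so $\lambda$ is balanced for $\theta$. Along this subsequence, 1) gives
\[
\beta^*(\theta_m)=\beta_{\theta_m}(\lambda^{(m)})\to\beta_\theta(\lambda)=\beta^*(\theta),
\]
where the subscript shows the parameter. Hence the whole sequence converges.
\end{proof}

\section{Estimation of the worst-risk minimizer}\label{sec:est}

For each $0\le i\le k$ we observe the first $n_i$ terms of an i.i.d.\ sequence $V_{i,1},V_{i,2},\dots$ with the law of $V_i$. The dependence between environments is arbitrary. We write $\nn=(n_0,\dots,n_k)$, and both ``$\nn\to\infty$'' and ``large $\nn$'' refer to $\min_in_i$. Let $\hat\theta$ consist of the matrices $\hat\Sigma_i=n_i^{-1}\sum_{u\le n_i}V_{i,u}V_{i,u}^T$. A hat on a function of $\theta$ means that it is evaluated at $\hat\theta$. In particular $\hat R_i$ is the empirical risk, and the set of plug-in estimators is
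\[
\hat B(\nn)=\argmin_{\beta\in\R^p}\hat f(\beta).
\]

\subsection{Consistency and a finite set of candidates}

For $\theta\in\Theta_+$ and non-empty $J\subset\{1,\dots,k\}$, let $K^J$ be the set of points $\beta(\lambda)$ for which $\lambda\in\Delta$ vanishes outside $J$ and
\begin{equation}\label{ties}
R_i(\beta(\lambda))=R_j(\beta(\lambda))\qquad\text{for all }i,j\in J.
\end{equation}
After multiplication by $\det(\sum_i\lambda_iH_i)^2$, this is a system of $|J|-1$ polynomial equations of degree at most $2p$ in $|J|-1$ free weights. Our set of candidates is
\[
K=\bigcup_{1\le|J|\le p+1}K^J .
\]
The set $K^{\{i\}}$ consists of $H_i^{-1}z_i$, which \citet{kw23} call the inflexion point of $f_i$.

Their remaining candidates come from pairs $i<j$. Let $S^{i,j}$ be the set of points $\beta$ that satisfy $R_i(\beta)=R_j(\beta)$ and have the form
\begin{equation}\label{pencil}
\beta=\big((1-t)G_i+tG_j\big)^{-1}\big((1-t)Z_i+tZ_j\big)
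\end{equation}
for some $t\in\R$ at which the inverse exists. Their set of candidates is
\[
K_\pair=\{H_i^{-1}z_i:1\le i\le k\}\cup\bigcup_{i<j}B^{i,j},
\qquad B^{i,j}=\argmin_{\beta\in S^{i,j}}R_i(\beta).
\]
They also require that $f(\beta)=f_i(\beta)$ for some $i$, which holds for every $\beta$. Their Theorem~1 consists of statement 1) below, the convergence in 2), and formula \eqref{old} without any restriction on $(k,p,\tau)$.

\begin{thm}\label{thm:main}
Suppose that $\theta$ comes from \eqref{sem} and lies outside the null set $N$.
\begin{itemize}
\item[1)] The set $\mathcal B_\gamma$ consists of one point $\beta_\gamma$.
\item[2)] Almost surely, $\hat B(\nn)$ consists of one point $\hat\beta_\gamma(\nn)$ for large $\nn$, and $\hat\beta_\gamma(\nn)\to\beta_\gamma$ as $\nn\to\infty$.
\item[3)] Almost surely, for large $\nn$, each $\hat K^J$ has at most one point, and
\begin{equation}\label{new}
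\hat B(\nn)=\argmin_{\beta\in\hat K}\hat f(\beta).
\end{equation}
\item[4)] Suppose that $k=1$, or that $\tau=0$ and $\min(k,p+1)\le2$. Then almost surely, for large $\nn$,
\begin{equation}\label{old}
\hat B(\nn)=\argmin_{\beta\in\hat K_\pair}\hat f(\beta).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:pd}, $\theta$ lies in the open set $\Theta_+$. The strong law of large numbers, applied in each environment, shows that almost surely $\hat\theta\to\theta$, and hence $\hat\theta\in\Theta_+$ for large $\nn$. Proposition~\ref{prop:main} now gives 1) and 2), with $\beta_\gamma=\beta^*(\theta)$ and $\hat\beta_\gamma(\nn)=\beta^*(\hat\theta)$.

The rest of the argument holds at every point of $\Theta_+$, so we drop the hats. Since $f_i-f_j=(1+\tau)(R_i-R_j)$ and $1+\tau>0$, ties between the $R_i$ are the same as ties between the $f_i$. A vector $\lambda$ in the definition of $K^J$ is thus balanced for the subfamily $(f_i)_{i\in J}$, and $\beta(\lambda)$ is the unique minimizer of $\max_{i\in J}f_i$. This shows $|K^J|\le1$. Now take $\lambda$ balanced for the whole family, with a support $J$ of size at most $p+1$. Then $\beta^*=\beta(\lambda)\in K^J\subset K$. Minimizing $f$ over any set that contains $\beta^*$ returns exactly $\beta^*$, which proves 3).

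For 4), keep this $\lambda$. If $J=\{i\}$, then $\beta^*=H_i^{-1}z_i\in K_\pair$. Otherwise $\tau=0$ and $J=\{i,j\}$ with $i<j$, so $\beta^*\in S^{i,j}$ with $t=\lambda_j$. On $S^{i,j}$ the function $R_i$ agrees with $f_\lambda=\lambda_iR_i+\lambda_jR_j$, whose unique minimizer is $\beta^*$. Hence $B^{i,j}=\{\beta^*\}$, and again $\beta^*\in K_\pair$.
\end{proof}

The restriction in 4) cannot be weakened, whatever null set is removed.

\begin{prop}\label{prop:false}
Suppose that $k\ge3$ and $p\ge2$, or that $k\ge2$ and $\tau\ne0$. There are $r>0$ and a non-empty open set $U\subset\Theta\setminus N$, all of whose points come from models \eqref{sem}, with the following property. If $\theta\in U$, then almost surely, for large $\nn$, every point of $\hat K_\pair$ is at distance at least $r$ from both $\beta_\gamma$ and $\hat\beta_\gamma(\nn)$. In particular \eqref{old} fails, and its right-hand side is not consistent.
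\end{prop}

The proof is in the appendix. There are two separate obstructions. First, three environments may be needed to determine the minimizer, just as all three vertices of an acute triangle are needed to determine its smallest enclosing circle. Second, $B^{i,j}$ minimizes $R_i$ along the set $\{R_i=R_j\}$, whereas the relevant function there is $f_i$. \citet{kw24} define their pairwise candidates through the $f_i$, which removes the second obstruction. The first remains, since it occurs already for $\tau=0$, where $f_i=R_i$.

\subsection{A consistent approximation without root finding}

For consistency it is not necessary to solve \eqref{ties}. Let $m=m(\nn)$ be positive integers that tend to infinity with $\nn$. Whenever $\hat\theta\in\Theta_+$, let $\bar\lambda(\nn)$ maximize $\hat d$ over the finite grid $\{\lambda\in\Delta:m\lambda\in\mathbb Z^k\}$, and put $\bar\beta_\gamma(\nn)=\hat\beta(\bar\lambda(\nn))$. This requires solving one linear system for each grid point.

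\begin{thm}
Under the assumptions of Theorem~\ref{thm:main}, $\bar\beta_\gamma(\nn)\to\beta_\gamma$ almost surely.
\end{thm}

\begin{proof}
Fix an outcome for which $\hat\theta\to\theta$. By joint continuity and compactness, $\hat d\to d$ and $\hat\beta(\cdot)\to\beta(\cdot)$ uniformly on $\Delta$. The mesh of the grid tends to zero, so every limit point $\lambda$ of $\bar\lambda(\nn)$ maximizes $d$. By Proposition~\ref{prop:main}, each such $\lambda$ has $\beta(\lambda)=\beta_\gamma$. Since $\Delta$ is compact, the claim follows.
\end{proof}

\section{Conclusions}

The SEM is needed only to make the quadratics $f_i$ strictly convex. After that, the worst-risk minimizer is the minimizer of a weighted average of them, with weights that solve \eqref{bal}. A solution of this equation gives existence and uniqueness, continuity of the equation gives consistency, and the support of a solution identifies the candidate. The pairwise formula of \citet{kw23} holds for almost every parameter precisely when $k=1$, or when $\gamma=1$ and either $k=2$ or $p=1$. Formula \eqref{new} holds for all $k$, $p$ and $\gamma\ge0$.

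\begin{thebibliography}{9}

\bibitem[Ekeland and Temam(1976)]{et}
Ekeland, I. and Temam, R. (1976). \emph{Convex Analysis and Variational Problems}. North-Holland.

\bibitem[Elzinga and Hearn(1972)]{eh}
Elzinga, D.~J. and Hearn, D.~W. (1972). The minimum covering sphere problem. \emph{Management Science} 19, 96--104.

\bibitem[Kennerberg and Wit(2023)]{kw23}
Kennerberg, P. and Wit, E.~C. (2023). Optimal worst-risk minimization in structural equation models with random coefficients. arXiv:2307.15350.

\bibitem[Kennerberg and Wit(2024)]{kw24}
Kennerberg, P. and Wit, E.~C. (2024). Constructive and consistent estimation of quadratic minimax. arXiv:2408.10218.

\bibitem[Lehmann and Casella(1998)]{lc}
Lehmann, E.~L. and Casella, G. (1998). \emph{Theory of Point Estimation}, 2nd edition. Springer.

\bibitem[Meinshausen and B\"uhlmann(2015)]{mb}
Meinshausen, N. and B\"uhlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. \emph{Annals of Statistics} 43, 1801--1830.

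\bibitem[Meitz and Shapiro(2025)]{ms}
Meitz, M. and Shapiro, A. (2025). Minimax asymptotics. arXiv:2504.11269.

\bibitem[Mo et~al.(2024)]{mo}
Mo, W., Tang, W., Xue, S., Liu, Y. and Zhu, J. (2024). Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709.

\bibitem[Newey and McFadden(1994)]{nm}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, 2111--2245. Elsevier.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:false}}

\noindent\textit{Step 1: Reduction to one parameter value.}
Let $\Theta_{++}$ be the open set on which $\Sigma_i\succ\Sigma_0\succ0$ for $1\le i\le k$. Each of its points comes from \eqref{sem}: take $B=0$, a common noise vector with law $\mathcal N(0,\Sigma_0)$, and shifts $A_i\sim\mathcal N(0,\Sigma_i-\Sigma_0)$, all independent. By Lemma~\ref{lem:pd}, $\Theta_{++}\subset\Theta_+\setminus N$.

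It suffices to find $\theta^\circ\in\Theta_{++}$ with $\beta^*(\theta^\circ)=0$, and $r>0$ such that $K_\pair$ misses the ball $\{\|\beta\|<2r\}$ for all $\theta$ near $\theta^\circ$. Indeed, by continuity of $\beta^*$ there is then an open neighbourhood $U\subset\Theta_{++}$ of $\theta^\circ$ on which this holds and $\|\beta^*\|<r$. If $\theta\in U$, then almost surely $\hat\theta\in U$ for large $\nn$, and the proposition follows.

We exclude candidates by three tests.
\begin{itemize}
\item[(a)] If $\nabla f_i(\beta)\ne0$, then $\beta\ne H_i^{-1}z_i$.
\item[(b)] If $R_i(\beta)\ne R_j(\beta)$, then $\beta\notin B^{i,j}$.
\item[(c)] If $\nabla R_i(\beta)$ and $\nabla R_j(\beta)$ are linearly independent, then $\beta\notin B^{i,j}$, because \eqref{pencil} implies $(1-t)\nabla R_i(\beta)+t\nabla R_j(\beta)=0$.
\end{itemize}
Each hypothesis is an open condition on $(\theta,\beta)$, so it need only be checked at $(\theta^\circ,0)$. Below we specify $\theta^\circ$ through its risk functions and write $e_1,\dots,e_p$ for the standard basis of $\R^p$.

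\medskip
\noindent\textit{Step 2: The case $k\ge3$, $p\ge2$.}
Let $v_1=e_1$, $v_2=e_2$ and $v_3=-e_1-e_2$. Set
\[
R_0(\beta)=1+\tfrac12\|\beta\|^2,\qquad R_i(\beta)=c+\|\beta\|^2-2v_i^T\beta\quad(i=1,2,3),
\]
and $R_i=R_1-i$ for $4\le i\le k$. Since $G_i-G_0\succ0$, taking Schur complements shows that $\theta^\circ\in\Theta_{++}$ for large $c$.

The vector $\lambda=(\frac13,\frac13,\frac13,0,\dots,0)$ has $\beta(\lambda)=0$. It is balanced because $f_1,f_2,f_3$ all attain the maximum at $0$. Thus $\beta^*(\theta^\circ)=0$. At $(\theta^\circ,0)$, test (a) applies to every $i$, test (c) to the pairs within $\{1,2,3\}$, and test (b) to all other pairs.

\medskip
\noindent\textit{Step 3: The case $k\ge2$, $\tau\ne0$.}
Set
\begin{gather*}
R_0(\beta)=c_0+\tfrac12\|\beta\|^2-\frac{4(1+\tau)}{\tau}\,e_1^T\beta,\\
R_1(\beta)=c+\|\beta\|^2-3e_1^T\beta,\qquad R_2(\beta)=c+3\|\beta\|^2-5e_1^T\beta,
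\end{gather*}
and $R_i=R_1-i$ for $3\le i\le k$. Choosing first $c_0$ and then $c$ large gives $\theta^\circ\in\Theta_{++}$. We have
\[
f_1(0)=f_2(0)=f(0),\qquad\nabla f_1(0)=(1+\tau)e_1=-\nabla f_2(0).
\]
So $(\frac12,\frac12,0,\dots,0)$ is balanced and $\beta^*(\theta^\circ)=0$. At $(\theta^\circ,0)$, test (a) applies to every $i$, and test (b) to every pair except $(1,2)$.

It remains to locate $B^{1,2}$. Proposition~\ref{prop:main}, used with $k=2$ and $\tau=0$, shows that $\max(R_1,R_2)$ has a unique minimizer $b(\theta)$, which is continuous on $\Theta_{++}$. At $\theta^\circ$,
\[
R_1(e_1)=R_2(e_1)=c-2,\qquad\nabla R_1(e_1)=-e_1=-\nabla R_2(e_1),
\]
so $b(\theta^\circ)=e_1$. For $\theta$ near $\theta^\circ$, neither $\nabla R_1$ nor $\nabla R_2$ vanishes at $b(\theta)$. A balanced vector for $(R_1,R_2)$ therefore has two positive entries, and the argument for part 4) of Theorem~\ref{thm:main} gives $B^{1,2}=\{b(\theta)\}$. This point is near $e_1$, and hence bounded away from $0$. \qed

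\end{document}
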